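# An Exponential Cost of Contamination in High-Dimensional Change Point Localisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple mean change points in $\mathbb R^d$ under dynamic Huber $\varepsilon$-contamination, where the only moment condition is that the clean covariances are at most $\sigma^2I$. For sample size $n$, jump size $\kappa$ and spacing $L$, let $\rho=\sigma^2/\kappa^2+d\sigma^4/(L\kappa^4)$. We show that the minimax localisation error is of order
$$\rho\,e^{\Theta(\varepsilon\rho)}\log n$$
until this quantity reaches the order of $L$, beyond which localisation is impossible. The statement holds when $\rho\ge1$, $d$ is at most polynomial in $n$, $n/L$ is at least a power of $n$, and $\min\{\kappa^2/\sigma^2,1\}$ exceeds $\varepsilon+1/L$ by a polylogarithmic factor. In this range it determines the phase transition up to constants, including a logarithmic factor in favour of the statistician. The upper bound is attained in polynomial time by reweighting large inner products with Laguerre polynomials. The method succeeds for values of $\varepsilon\rho$ at which no method could withstand an arbitrary replacement of an $\varepsilon$ fraction of the data.

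## 1 Introduction

Data streams monitored for changes are often high-dimensional, heavy-tailed and open to manipulation. Li and Yu [11] modelled manipulation by letting the contamination distribution in Huber's model vary with time. For univariate data with finite variance, they found that the problem is as hard as the harder of two separate problems: change point detection on clean data, and robust estimation of one mean. Their results also suggest that a detectable change should be localisable as accurately as on clean data. They asked for optimal procedures on the rest of the parameter space, and conjectured that scanning with robust estimators would extend their guarantees to high dimensions.

We find that neither univariate principle survives in high dimensions. As an illustration, take $\kappa=\sigma$, $L=\sqrt n$, $\varepsilon=L^{-1/2}$ and $d=tL^{3/2}$ with $t\ge1$. The jump is far above the bias $\sigma\sqrt\varepsilon$ of robust estimation. On clean data it can be localised to within order $t\sqrt L\log n$. Under contamination, the optimal error is larger by a factor $e^{\Theta(t)}$. A logarithmic increase in the dimension therefore takes the error from about $\sqrt L$ to $L$.

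Our contributions are as follows.

- In Section 2 we prove a lower bound that is exponential in $\varepsilon\rho$. It holds for every dimension, jump size and contamination level.
- In Section 3 we give a polynomial-time algorithm with the same exponential dependence, for an unknown number of changes of unknown sizes. Its guarantee requires the polylogarithmic margin (2) below.
- In the range described in the abstract, the two bounds place the phase transition at
$$\frac{\kappa^2}{\sigma^2}\asymp\sqrt{\frac{d\,\varepsilon}{L\log(1+\varepsilon L/\log n)}}.$$
We also show that the logarithm in the denominator is unavailable against an adversary who is limited only in the number of outliers.

### 1.1 Related literature

For clean Gaussian data, high-dimensional detection boundaries are given by Liu, Gao and Samworth [12] and by Pilliat, Carpentier and Verzelen [14]. Li, Chen, Wang and Yu [10] treat heavy tails. The form of $\rho$ is that of the trade-off between training and test samples in likelihood-free testing [8].

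The closest work is by Tang, Chen, Li and Yu [17]. They study online detection under dynamic Huber contamination, with near-optimal univariate delays and a multivariate procedure for independent coordinates. Canonne, Hopkins, Li, Liu and Narayanan [3] determine the sample complexity of Gaussian mean testing under oblivious and adaptive contamination, up to logarithms, and separate the two models. Neither paper addresses the offline localisation error.

Our hard instances are related to tolerant testing of discrete distributions. There, Canonne, Jain, Kamath and Li [4] obtain a similar interaction between dimension and tolerance, with a logarithmic gap between their bounds. Our lower bound uses moment matching by duality, as in Wu and Yang [19].

Signed weights that extrapolate beyond the sample size go back to Good and Toulmin [9]. See Orlitsky, Suresh and Wu [13] for a smoothed version, and Polyanskiy and Wu [15] for a complex-analytic treatment. We adapt this idea to inner products of arbitrary, non-identically distributed vectors. We also use spectral filtering [5, 16], paired differences as in [10], and the narrowest-interval rule of [1].

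### 1.2 Problem setup

The following is the multivariate version of the model in [11].

**Assumption 1.** The vectors $Y_1,\dots,Y_n\in\mathbb R^d$ are independent, with
$$Y_i\sim(1-\varepsilon_i)F_i+\varepsilon_iH_i,\qquad \varepsilon_i\le\varepsilon<1/2.$$
The $H_i$ are arbitrary, and $F_i$ has mean $f_i$ and covariance at most $\sigma^2I$. There are integers $0=\eta_0<\dots<\eta_{K+1}=n$, with $K\ge0$ and gaps at least $L$, such that $F_i$ is the same throughout each $(\eta_k,\eta_{k+1}]$. The jumps satisfy $\kappa_k=\|f_{\eta_k+1}-f_{\eta_k}\|\ge\kappa>0$.

Let $\mathcal P$ be the class of these distributions, and let $d_{\mathrm H}$ be the Hausdorff distance between the estimated and true sets of change points. Put
$$\ell=\log(nd),\qquad \rho(\kappa)=\frac{\sigma^2}{\kappa^2}+\frac{d\sigma^4}{L\kappa^4},\qquad\rho=\rho(\kappa).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

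## 2 Phase Transition and Minimax Lower Bounds

**Theorem 1.** Let $n\ge3L$ and let $1\le r\le L$ be an integer. Then
$$\inf_{\hat\eta}\sup_{P\in\mathcal P}P(d_{\mathrm H}\ge r/2)\ge1-(1-p)^{\lfloor n/(3L)\rfloor},\qquad p=\frac14\exp\Big(-\frac{Cr}{\rho\,e^{c\varepsilon\rho}}\Big).$$

When $n/L$ is large, the error is therefore at least of order $\min\{L,\rho e^{c\varepsilon\rho}\log(n/L)\}$, up to rounding. Two regimes emerge.

**Small $\varepsilon$ regime.** If $\varepsilon\rho\lesssim1$, the bound is the one for clean data.

**Large $\varepsilon$ regime.** If $\varepsilon\rho\gg1$, contamination multiplies the bound by an exponential factor. In the hard instances, the evidence for a change consists of rare pairs of observations with a large inner product, which we call *collisions*. The adversary supplies collisions of its own, so that only clusters of order $\varepsilon\rho$ observations remain informative.

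### 2.1 The cost of a stronger adversary

Many robust procedures are analysed using only the number of outliers. Such an analysis cannot cover the large $\varepsilon$ regime.

**Proposition 1.** Let $n=3L$ and $\varepsilon\rho\ge C$. Suppose that uncontaminated data satisfy Assumption 1 with $K=1$, and that an adversary may then replace any $\varepsilon n$ observations. For every estimator, some distribution and adversary give $P(d_{\mathrm H}\ge L/2)\ge0.4$.

In contrast, under Assumption 1 and condition (2) below, localisation remains possible until $\varepsilon\rho$ is of order $\log(1+\varepsilon L/\ell)$.

## 3 The Collision-Reweighted Scan

### 3.1 Methodology

The inputs are $\varepsilon$, $\sigma$ and $L$. Set $h=\lfloor L/8\rfloor$ and $\alpha=2\varepsilon+1/h$. At each location $\eta\in[4h,n-4h]$, form
$$(Y_{\eta+i}-Y_{\eta+1-i})/(\sqrt2\sigma),\qquad i=1,\dots,4h.$$
Divide these, in order, into four blocks of length $h$: test points $X_i$, training points $U_j$, auxiliary points $Z_j$ and pilot points $W_j$.

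Let $C_1,C_2,C_3$ be large absolute constants, chosen in that order. For a scale $s>0$, define
$$q=\min\{s^2,1\},\quad \varrho=1+\frac1{s^2}+\frac d{hs^4},\quad D=\frac{\ell hs^4\varrho}{q},\quad r=\lceil C_3\varrho\ell e^{C_3\alpha\varrho}\rceil.$$
Call $s$ *admissible* if it is an integer power of two, $s\le20\sqrt d$, $q\ge\ell^{40}\alpha$ and $r\le h$. Only the first $r$ test points are used.

Put $B=C_1\varrho$ and $b=\min\{B,1/(100\alpha)\}$. If $b=B$ (the *small regime*), set $\tau=\infty$. Otherwise (the *large regime*), set $\tau=b/\ell^3$ and $t=C_2\alpha B$. Write $\psi_b$ for clipping to $[-b,b]$, and
$$Q(x,y)=\frac{\langle x,y\rangle}{hs^2},\qquad Q^+=Q\,\mathbf 1\{|Q|>\tau\},\qquad Q^-=Q-Q^+.$$

**Step 1: screening.** Discard all test, training and auxiliary points outside
$$\Omega=\{x:\|x\|^2\le D,\ \langle x,W_j\rangle^2\le D\text{ for at least }h/2\text{ indices }j\}.$$
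Later sums run over retained points.

**Step 2: weighting.** Let $\Lambda_1=\ell^3D$ and $\Lambda_2=\ell^{23}hD$, and let Filter be the spectral filter in Appendix A. Compute $w'=\mathrm{Filter}(Z;\Lambda_1)$ and $V=\sum w'_jZ_j$. Let $A$ be $\sum Z_jZ_j^\top$ with its eigenvalues capped at $\Lambda_1$. Let $w_j$ be the minimum of
$$\mathrm{Filter}(U;\Lambda_1)_j,\quad \mathrm{Filter}(A^{1/2}U;\Lambda_2)_j,\quad \mathbf 1\{|\langle U_j,V\rangle-\operatorname{med}_k\langle U_k,V\rangle|\le2\sqrt{\Lambda_2}\}.$$

**Step 3: scoring.** The *clipped scores* are $g_i=f(X_i)$, where
$$f(x)=\psi_b\Big(\sum_jw_jQ^-(x,U_j)\Big).$$
In the large regime we compute a second set of scores. *Attach* each $U_j$ to the first $X_i$ with $|Q(X_i,U_j)|>\tau$, if there is one. Let $N_i$ be the number of points attached to $X_i$. The *collision scores* are zero if $N_i=0$, and otherwise
$$g_i=a(N_i-1)\sum_{j\text{ attached to }i}\psi_B(Q(X_i,U_j)),\qquad a(k)=\sum_{l=0}^k\binom kl\frac{5!\,(-t)^l}{(l+5)!}.\tag{1}$$

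**Step 4: testing.** Flag the interval $[\eta-r,\eta+r]$ if either set of scores satisfies both
$$\sum_ig_i\ge r/4\qquad\text{and}\qquad\sum_ig_i^2\le r^2/(250\ell).$$

**Algorithm 1.** Run Steps 1–4 at every location and admissible scale. To cover very large jumps, also take $r=\lceil C_3\ell\rceil$ and flag $[\eta-r,\eta+r]$ if more than half of the unscreened $X_1,\dots,X_r$ have norm above $10\sqrt d$. Then repeatedly output the centre of a shortest flagged interval and delete every flagged interval meeting it.

The algorithm uses polynomially many arithmetic operations and eigendecompositions.

The weight $a(k)$ is a normalised Laguerre polynomial in $t$. We bound the realised collision score of an outlier only by order $Be^t$. Averaged over the training points, however, its score is at most of order $B/t\asymp1/\alpha$, with few exceptions. This cancellation is available because the observations are independent.

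### 3.2 Theoretical guarantees

**Theorem 2.** There are absolute constants $C,n_0$ with the following property. Suppose that $n\ge n_0$, Assumption 1 holds,
$$\min\{\kappa^2/\sigma^2,1\}\ge\ell^{41}(\varepsilon+1/L),\tag{2}$$
and $C(1+\rho)\ell e^{C\varepsilon\rho}\le L$. Then, with probability at least $1-1/n$, the ordered output of Algorithm 1 satisfies $\widehat K=K$ and
$$|\hat\eta_k-\eta_k|\le C\{1+\rho(\kappa_k)\}\,\ell\,e^{C\varepsilon\rho(\kappa_k)},\qquad k=1,\dots,K.$$

Condition (2) asks for the univariate signal-to-noise condition of [11], and for small $\varepsilon+1/L$, each with a polylogarithmic margin. We have not tried to reduce the exponent.

### 3.3 Optimality of the algorithm

Define the effective contamination level
$$\varepsilon_*=\frac{\varepsilon}{\log(1+\varepsilon L/\log n)},$$
with its limiting value $\log(n)/L$ at $\varepsilon=0$.

**Corollary 1.** Fix $\gamma>1$, let $d\le n^\gamma$ and $L\le n^{1-1/\gamma}$, and let $n\to\infty$. There are constants $c_\gamma,C_\gamma>0$ such that:

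1. If $\rho\varepsilon_*\ge C_\gamma$, every estimator has $d_{\mathrm H}\ge L/2$ with worst-case probability tending to one.
2. If $\rho\varepsilon_*\le c_\gamma$ and (2) holds, the conclusion of Theorem 2 holds.
3. If, in addition to the conditions in part 2, $\rho\ge1$, then the smallest error attainable uniformly over $\mathcal P$ with probability at least $1/2$ lies between $c_\gamma\rho e^{c\varepsilon\rho}\log n$ and $C_\gamma\rho e^{C\varepsilon\rho}\log n$.

Under (2), $\varepsilon_*\sigma^2/\kappa^2\to0$, so the boundary $\rho\varepsilon_*\asymp1$ reads $\kappa^2/\sigma^2\asymp\sqrt{d\varepsilon_*/L}$. Up to logarithms, it exceeds the clean boundary $\sqrt{d\log n}/L$ by a factor $\sqrt{\varepsilon L}$, and the robust estimation limit $\varepsilon$ by a factor $\sqrt{d/(\varepsilon L)}$. It also lies below the level $d/L$ needed to estimate the jump vector, by a factor $\sqrt{d/(\varepsilon_*L)}$.

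## 4 Conclusion

Under the conditions of Corollary 1, contamination multiplies the optimal localisation error by $e^{\Theta(\varepsilon\rho)}$, and the phase transition is the point where this error reaches the spacing. The constants in the two exponents are not matched, and the upper bound needs the margin (2). Algorithm 1 takes $\varepsilon,\sigma,L$ as inputs, and its tuning is designed for the proof rather than for practice. Our lower bound uses heavy tails, so the corresponding question for Gaussian noise is not settled here.

# Supplementary material

## A Auxiliary results

We use four standard inequalities.

**(T1)** [7] A martingale with increments bounded by $M$ and total conditional variance at most $\mathsf v$ deviates by at most $C(\sqrt{\mathsf vy}+My)$, with probability at least $1-2e^{-y}$. This has two consequences, with the same probability.

- A sum of adapted variables in $[0,M]$, whose conditional means sum to at most $e_0$, is at most $2e_0+CMy$.
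- The deviation bound holds for a function of independent $U_j$ that changes by at most $c(u)+c(u')$ when one argument changes from $u$ to $u'$, provided $0\le c\le M$ and $\sum\mathbb Ec(U_j)^2\le\mathsf v$. Indeed, its Doob increments are bounded by $c(U_j)+\mathbb Ec(U_j)$.

**(T2)** [2] Let $\xi_j$ be i.i.d. centred vectors in a separable Hilbert space, with $\|\xi_j\|\le M$ and weak variance $\mathsf w=\sup_{\|e\|=1}\sum\mathbb E\langle\xi_j,e\rangle^2$. With probability at least $1-e^{-y}$,
$$\Big\|\sum\xi_j\Big\|\le2\Big(\sum\mathbb E\|\xi_j\|^2\Big)^{1/2}+C\sqrt{\mathsf wy}+CMy.$$

**(T3)** [18] If $S$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $M$, then $P(\|S\|\ge u)\le d\,2^{-u/M}$ for $u\ge2e\|\mathbb ES\|$.

**(T4)** [6] When balls are placed in bins independently, with arbitrary probabilities, the counts are negatively associated. Hoeffding's inequality therefore applies to sums of bounded decreasing functions of the individual counts.

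**Lemma A.1 (Laguerre weights).** For $t\ge1$, $|a(k)|\le Ce^t/(k+1)^2$. If $N$ is a sum of independent Bernoulli variables with parameters $p_j\le1/t$, and $\lambda=\sum p_j$, then
$$|\mathbb Ea(N)|\le\frac C{1+t\lambda},\qquad|\mathbb Ea(N)-1|\le Ct\lambda.$$

*Proof.* Termwise Laplace inversion gives, for every $x>0$,
$$a(k)=\frac{5!}{2\pi\mathrm i\,t^5}\int_{\operatorname{Re}z=x}e^{tz}z^{-6}(1-1/z)^k\,dz.$$
On $z=1+\mathrm iy$ we have
$$|1-1/z|^k\le e^{-k/(2+2y^2)}\le C(1+y^2)^2/(k+1)^2,$$
which proves the first claim. Taking instead $z=(1+\mathrm iy)/t$ gives
$$\mathbb Ea(N)=\frac{5!}{2\pi}\int_{\mathbb R}\frac{e^{1+\mathrm iy}}{(1+\mathrm iy)^6}\prod_j(1-p_j/z)\,dy.$$
Since $tp_j\le1$, we have $|1-p_j/z|^2\le1-tp_j/(1+y^2)$. The product thus has modulus at most $C(1+y^2)/(1+t\lambda)$. It also differs from one by at most $\lambda/|z|\le t\lambda$. Integrate these bounds and use $a(0)=1$. ∎

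**The filter.** Given $(y_j)_{j\in J}$ and $\Lambda$, start with $w_j=1$, and let $\bar y$ denote the current weighted mean. While $\sum w_j(y_j-\bar y)^{\otimes2}$ has top eigenvalue above $16\Lambda$, take a top unit eigenvector $e$ and set $\pi_j=\langle y_j-\bar y,e\rangle^2$. Multiply each $w_j$ by $1-\pi_j/\max_{k:w_k>0}\pi_k$. Stop also if all weights vanish. Each round sets another weight to zero. The following guarantee is standard [5, 16].

**Lemma A.2.** Suppose that $I\subset J$, $|J\setminus I|\le m\le|J|/100$ and $\|\sum_I(y_j-y_0)^{\otimes2}\|\le\Lambda$ for some $y_0$. Then the output satisfies $\sum(1-w_j)\le2m$ and $\|\sum w_j(y_j-y_0)^{\otimes2}\|\le C\Lambda$.

*Proof.* We show inductively that $I$ loses no more weight than $J\setminus I$. While this holds, $w_I=\sum_Iw_j\ge98m$. For any unit $e$, put $\Lambda'=\sum w_j\pi_j$ and $\delta=\langle\bar y-y_0,e\rangle$. Since $\sum w_j(y_j-\bar y)=0$, Cauchy–Schwarz gives $w_I|\delta|\le\sqrt{w_I\Lambda}+\sqrt{m\Lambda'}$. Hence
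$$w_I\delta^2\le2\Lambda+\Lambda'/49,\qquad\sum_Iw_j\pi_j\le6\Lambda+\Lambda'/24.$$
If $\Lambda'>16\Lambda$, the second bound is below $\Lambda'/2$, which preserves the induction. At termination, the first bound gives $\sum w_j\langle y_j-y_0,e\rangle^2=\Lambda'+\delta^2\sum w_j\le C\Lambda$ for every $e$. ∎

## B Proofs of the results in Section 2

Write $p_\lambda(i)=e^{-\lambda}\lambda^i/i!$, and write $\|\omega\|$ for the total mass of $|\omega|$.

**Lemma B.1.** For an integer $k\ge1$ and $0<x\le1/(80k)$, there is a signed measure $\omega$ on $[1/(80k),k/20]$ with
$$\|\omega\|\le40kx,\qquad\sum_{i\ge1}\Big|p_x(i)-\int p_\lambda(i)\,d\omega\Big|\le Cxe^{-k}.$$

*Proof.* Let $f$ be a polynomial of degree at most $k$, with $f(0)=0$ and supremum norm one on $[0,k/20]$. Markov's polynomial inequality gives $|f'|\le40k$. Thus $|f(x)|\le40kx$, and the supremum is attained in $[1/(80k),k/20]$.

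By the Hahn–Banach and Riesz theorems, there is a measure $\omega$ on that interval with $\|\omega\|\le40kx$ such that $M_j=x^j-\int\lambda^jd\omega$ vanishes for $1\le j\le k$. For larger $j$, $|M_j|\le60kx(k/20)^j$. Expanding $e^{-\lambda}$ bounds the required sum by
$$\sum_{j>k}2^j|M_j|/j!\le Ckx(e/10)^k\le Cxe^{-k}.\qquad∎$$

For $k=0$, the two displayed bounds of the lemma hold with $\omega=0$.

**Proof of Theorem 1.** First take $n=3L$. We construct two priors on $\mathcal P$, with a change at $2L$ under hypothesis 0 and at $2L-r$ under hypothesis 1. The pre-change mean is zero. We show that the resulting laws of the data have overlap $1-\mathrm{TV}\ge2p$. Put $\theta=\kappa^2/\sigma^2$ and $\rho_1=d/(L\theta^2)$.

*Univariate cases.* Let the pre-change law be $\delta_0$, and the post-change law be $(\sigma^2/\kappa)\mathrm{Poisson}(\theta)$ in the first coordinate. If $\theta\le\varepsilon$, the latter is an $\varepsilon$-contamination of the former, so the overlap can be made one. Without contamination the overlap is at least $e^{-r\theta}$. This suffices if $\theta>\varepsilon$ and $\theta\rho_1$ is bounded, since then $\rho\asymp1/\theta$ and $\varepsilon\rho\lesssim1$.

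*Main construction.* Now assume that $\theta>\varepsilon$ and that $\theta\rho_1$ exceeds a large constant, so $\rho\le2\rho_1$. Call the last $T=L+r$ times the *window*, and set
$$x=2T\theta/d\le4/(\theta\rho_1),\qquad k=\lfloor10^{-4}\varepsilon\rho_1\rfloor.$$
Then $x$ is small and $kx\le4\cdot10^{-4}$. Take $\omega$ from Lemma B.1 and let $\omega'(d\lambda)=(x/\lambda)\omega(d\lambda)$. We have
$$\|\omega'\|\le3200k^2x^2<10^{-3},\qquad\int\lambda\,d|\omega'|\le40kx^2.\tag{3}$$

Each coordinate of each observation is $\sigma\sqrt{T/x}$ times a sum of signs, called *hits*. Before the window, every coordinate receives independent $\mathrm{Poisson}(x/T)$ numbers of hits at each time, with independent uniform signs. In the window, a coordinate of *rate* $\lambda$ receives independent $\mathrm{Poisson}(\lambda/T)$ numbers of hits. It has a hidden uniform sign and is of one of two kinds:

- *aligned*, with law $P_\lambda$: all hits in the window carry the hidden sign;
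- *scrambled*, with law $P'_\lambda$: hits at the last $L$ times carry the hidden sign, and the others have independent uniform signs.

Independently, each coordinate is a *signal* of rate $x$ with probability $1/(1+\|\omega'\|)$. Otherwise it is a *decoy*, with rate drawn from $|\omega'|/\|\omega'\|$. Under hypothesis 1, signals and decoys from $\omega'_-$ are aligned, and decoys from $\omega'_+$ are scrambled. Under hypothesis 0 the kinds are reversed.

The two laws of one coordinate's record differ by $(1+\|\omega'\|)^{-1}\int(P_\lambda-P'_\lambda)\,d(\delta_x-\omega')$. Given $i$ hits in the window, the conditional laws under $P_\lambda$ and $P'_\lambda$ do not depend on $\lambda$. They coincide for $i\le1$, and are within total variation $ir/T$ otherwise. Since $ip_\lambda(i)=\lambda p_\lambda(i-1)$, the total variation distance $\zeta$ for one coordinate satisfies
$$\zeta\le\frac{rx}T\sum_{i\ge1}\Big|p_x(i)-\int p_\lambda(i)\,d\omega\Big|\le\frac{Crx^2e^{-k}}T\le\frac12.$$
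Couple the coordinates independently and maximally. All records agree with probability $(1-\zeta)^d\ge\exp(-Cre^{-k}/\rho_1)$.

*Membership in $\mathcal P$.* Call a configuration *valid* if at least $d/2$ coordinates are signals and the decoy rates sum to at most $\varepsilon T$. Given a valid configuration and the hidden signs, let $F_i$ be the law of the signal coordinates, with the other coordinates set to zero. Its covariance is at most $\sigma^2I$. It changes once, at the required location, with squared jump at least $(d/2)\sigma^2x/T=\kappa^2$. Decoy rates are at least $x$, so at every time there is no decoy hit with probability at least $e^{-\varepsilon}\ge1-\varepsilon$. Assumption 1 therefore holds.

Conditioning on agreement of all records at most doubles the expectation of a nonnegative function of one coordinate. By (3), the conditional expected fraction of decoys is at most $0.002$. The conditional expected sum of their rates is at most
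$$80dkx^2\le640kT/\rho_1\le0.064\,\varepsilon T.$$
By Markov's inequality, both configurations are valid with conditional probability at least $1/2$. The priors conditioned on validity therefore give overlap at least $\frac12\exp(-Cre^{-k}/\rho_1)\ge2p$.

*General $n$.* Concatenate $\lfloor n/(3L)\rfloor$ independent copies, each with an independent uniform choice of hypothesis. Absorb leftover times into the uninformative start of the first copy. The junctions are changes of size at least $\kappa$, and all segments have length at least $L$.

An estimator with $d_{\mathrm H}<r/2$ identifies the hypothesis in every copy. Each copy has Bayes error at least $p$. By independence, all are identified with probability at most $(1-p)^{\lfloor n/(3L)\rfloor}$. ∎

**Proof of Proposition 1.** Use the preceding notation with $r=L$. If $\theta\le\varepsilon/10$, take the univariate construction. Under hypothesis 0, the adversary inserts post-change draws on $(L,2L]$, altering at most $\theta L\le\varepsilon n/30$ observations on average.

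Otherwise $\varepsilon\rho_1\ge C-10$, and $x\le40/(\varepsilon\rho_1)$ is small. Use the identity
$$P_x+(P'_x-P_x)_+=P'_x+(P_x-P'_x)_+.$$
Under hypotheses 1 and 0, draw each coordinate from the normalised left and right sides respectively. The first summand gives a signal, and the second gives a decoy inserted by the adversary. The decoy measures are dominated by $P'_x$ or $P_x$ restricted to two or more hits. Hence the expected fraction of decoys is at most $x^2$. The expected number of decoy hits, including those before the window, is at most $2dx^2=32L/\rho_1$.

In both cases the two data laws are equal. For $C$ large, each construction meets the budget and jump constraints with probability at least $0.9$. One hypothesis is misidentified with probability at least $1/2$, and so with probability at least $0.4$ conditionally on the constraints. ∎

## C Proofs of the results in Section 3

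Fix a location and an admissible scale. "W.h.p." means with probability $1-O(e^{-5\ell})$. We apply (T1) and (T2) with $y=\ell^2$ unless stated otherwise. The constants $C$ do not depend on $C_1,C_2,C_3$. Terms $o(1)$ vanish uniformly as $n\to\infty$ once those three are fixed.

Admissibility gives
$$hq\ge\ell^{40},\quad1/q\le\varrho\le h/\ell,\quad\alpha\varrho\le\ell,\quad d+hs^2+hs^4=qD/\ell,\quad h(1+s^2)\le D.$$
In the large regime, with $C_2\ge100$ and $C_3\ge5C_1C_2$, we also have
$$\varrho q\ge\ell^{39},\quad b\ge\frac{\varrho}{100\ell},\quad\tau\ge\frac{\varrho}{100\ell^4},\quad1\le t\le\ell^2,\quad r\ge\frac{C_3}{C_1}B\ell e^{5t}.\tag{4}$$

The differences are independent. Each has law $(1-2\varepsilon)G+2\varepsilon H$, where the *clean* law $G$ has covariance at most $I$. Their time window contains at most one change, so the training block has at most two distinct clean laws.

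### C.1 Outliers and false alarms

**Lemma C.1.** Fix the screening set. Suppose that test points are labelled as outliers independently, each with probability at most $\alpha$, and that the labelled test block is independent of the other blocks. Let $O$ be the set of retained outliers. For either set of scores, w.h.p.
$$\Big|\sum_Og_i\Big|\le r/20,\qquad\sum_Og_i^2\le r^2/(500\ell).$$

*Proof.* Use $y=5\ell$ throughout. W.h.p. $|O|\le2\alpha r+C\ell$. For clipped scores, $b|O|\le r/50+CB\ell\le r/20$, and both claims follow for large $C_3$.

For collision scores, $\alpha r\ge C_3\ell/(100C_1)$, so $|O|\le3\alpha r$. Lemma A.1 gives
$$|g_i|\le\frac{CBe^t}{N_i+1},\qquad g_i^2\le Ce^{2t}\sum_jQ(X_i,U_j)^2.\tag{5}$$
The first bound and (4) prove the second claim.

For the first claim, condition on the labelled test block. Training points now attach independently. Let $p_{ij}$ be the probability that $U_j$ attaches to $X_i$, and let $\lambda_i=\sum_jp_{ij}$. Divide $O$ into three groups.

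(a) *Some $p_{ij}$ exceeds $1/t$.* As $\alpha\le1/(2t)$, one of the two clean laws attaches to $i$ with probability above $1/(2t)$. There are at most $4t$ such indices, and they contribute at most $CtBe^t$.

(b) *Other indices with $\lambda_i\le e^{2t}$.* Let $N_i^{(j)}$ be the count omitting $U_j$. By independence and Lemma A.1,
$$|\mathbb Eg_i|\le B\sum_jp_{ij}|\mathbb Ea(N_i^{(j)})|\le\sum_j\frac{CBp_{ij}}{1+t(\lambda_i-p_{ij})}\le\frac{CB}t.$$
Apply (T1) to the sum over this group, with $c(u)=CBe^t\mathbf 1\{u\text{ attaches to the group}\}$. The deviation is at most $CBe^{2t}(\sqrt{|O|\ell}+\ell)$.

(c) *Other indices with $\lambda_i>e^{2t}$.* Here
$$\mathbb E\frac1{N_i+1}=\int_0^1\prod_j(1-p_{ij}u)\,du\le e^{-2t}.$$
By (5) and (T4), this group contributes at most $C|O|Be^{-t}+CBe^t\sqrt{|O|\ell}$.

The total is at most $Cr/C_2+CBe^{2t}(\sqrt{\alpha r\ell}+\ell)$. By (4), this is at most $r/20$ for large $C_2$ and $C_3$. ∎

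**Lemma C.2.** If $[\eta-r,\eta+r]$ contains no change point, then w.h.p. Step 4 does not flag it.

*Proof.* The clean test points are symmetric. Reversing the sign of one of them leaves screening and attachment unchanged, and reverses only its own score. Condition on everything except these signs, which fixes $\sum g_i^2$. If $\sum g_i^2\le r^2/(250\ell)$, Hoeffding's inequality shows that the clean scores sum to at least $r/5$ with probability at most $e^{-5\ell}$. Lemma C.1 handles the other scores. ∎

### C.2 Reduction at a change point

In Sections C.2–C.4, $\eta$ is a change point. All four blocks then have one clean law $G$. We assume that its mean satisfies $s\le\|\mu\|<2s$.

Put $|x|_*^2=\|x\|^2+\langle x,\mu\rangle^2$. Then $\mathbb E_G\langle X,x\rangle^2\le|x|_*^2$ and $\mathbb E_G|X|_*^2\le qD/\ell$. Let
$$\Omega^*=\Omega\cap\{x:\langle x,\mu\rangle^2\le25D\}.$$
If $\|x\|^2\le D$ and $\langle x,\mu\rangle^2>25D$, Chebyshev's inequality gives $P(\langle x,W_j\rangle^2\le D)\le1/16+\alpha$. Such a point passes screening with probability at most $e^{-ch}$. Thus w.h.p. screening by $\Omega$ and by $\Omega^*$ retains the same points, and we may analyse the latter.

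W.h.p. three quarters of the pilot points have $|W_j|_*^2\le10qD/\ell$. For each of them, $G(\langle X,W_j\rangle^2>D)\le10q/\ell$. Failing the pilot condition requires this event for at least $h/4$ of them. Markov's inequality therefore gives $G(\Omega^*)\ge1-Cq/\ell$. Fix such a pilot block.

Condition $G$ on $\Omega^*$, and call the resulting mean $\nu_0$. Condition further on $|\langle X-\nu_0,\nu_0\rangle|\le2\sqrt h\|\nu_0\|$, which removes mass at most $1/h$. Call the final law $G^*$ and its mean $\nu$.

Removing a small mass $p$ inflates the covariance by at most $(1-p)^{-1}$ and moves the mean by at most $C\sqrt p$. In particular $\|\nu-\nu_0\|\le C/\sqrt h$. Hence, for $X\sim G^*$,
$$\operatorname{Cov}(X)\preceq2I,\qquad\|\nu-\mu\|=o(s),\qquad|\langle X-\nu,\nu\rangle|\le C\big(s\sqrt h+\sqrt{D/h}\big)\le Cs^2\sqrt{h/q}.\tag{6}$$

Each test, training or auxiliary point is now independently *good*, with law $G^*$, with a common probability $\pi_0=1-o(1)$. It is *bad*, meaning retained but not good, with probability at most $\alpha$. W.h.p. each block has at most $m=\ell^2\alpha h\le hq/\ell^{38}$ bad points, and the training and auxiliary blocks each have at least $0.9h$ good points.

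Below, $X$ and $U$ are fresh independent draws from $G^*$. Put $v(y)=\mathbb EQ(X,y)^2\le2|y|_*^2/(h^2s^4)$, and set $v=0$ at discarded points. Then
$$\sup_{\Omega^*}v\le\frac{C\ell\varrho}{hq},\qquad h\,\mathbb Ev(X)\le C\varrho,\qquad\sum_j\mathbb Ev(U_j)\le C\varrho.\tag{7}$$
The last bound uses $\alpha\ell/q\le1$ for the bad points. By (T1), w.h.p.
$$\sum_jv(U_j)\le C\varrho,\qquad\sum_iv(X_i)\le C\varrho.\tag{8}$$
Finally, $\chi(y)=\mathbb E|Q^+(X,y)|\le v(y)/\tau$ satisfies
$$\sup_{\Omega^*}\chi\le\frac{C\ell^5}{hq},\qquad h\,\mathbb E\chi(X)\le C\ell^4.\tag{9}$$

### C.3 The training weights

Let $\mathcal I$ index the good training points. Put $\delta_j=w_j-\mathbf 1\{j\in\mathcal I\}$ and $\Delta=\sum\delta_jU_j/(hs^2)$.

**Lemma C.3.** W.h.p. $\sum|\delta_j|\le Chq/\ell^{20}$, $\|\Delta\|^2\le C\varrho/\ell^{16}$ and $\langle\nu,\Delta\rangle=o(1)$.

*Proof.* *The auxiliary block.* Let $\mathcal J$ index its good points. By (T3), their scatter matrix about $\nu$ has norm at most $\Lambda_1$, and the same holds for the good training points. Lemma A.2 gives $\sum(1-w'_j)\le2m$. Together with $h\|\nu\|^2\le CD$, it also shows that
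$$A'=\sum_j\max\{w'_j,\mathbf 1\{j\in\mathcal J\}\}Z_jZ_j^\top$$
has norm at most $C\Lambda_1$.

Moreover $A'\preceq\sum Z_jZ_j^\top$. Split any vector as $x_1+x_2$, where $x_1$ is its projection on the eigenspaces of $\sum Z_jZ_j^\top$ above $\Lambda_1$. Using the norm bound for $x_1$ and the matrix inequality for $x_2$ gives $A'\preceq CA$.

By (T1), $\operatorname{tr}A\le\sum\|Z_j\|^2\le ChqD$. By (T2) and Cauchy–Schwarz,
$$\|V\|\le h\|\nu\|+\Big\|\sum_{\mathcal J}(Z_j-\nu)\Big\|+C\sqrt{m\Lambda_1}\le C\sqrt{hqD}.$$

*The training block.* Condition on the auxiliary block. By Markov's inequality and (T1), all but $Chq/\ell^{20}$ good training points satisfy
$$\|A^{1/2}(U_j-\nu)\|^2+\langle U_j-\nu,V\rangle^2\le\ell^{20}hD.$$
By (T3), the corresponding vectors $A^{1/2}(U_j-\nu)$ have scatter of norm at most $\Lambda_2$. Also, the median in Step 2 is within $\sqrt{\Lambda_2}$ of $\langle\nu,V\rangle$, so these points pass the median rule.

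Applying Lemma A.2 to both filters proves the bound on $\sum|\delta_j|$. It also gives $\|\sum|\delta_j|(U_j-\nu)^{\otimes2}\|\le C\Lambda_1$. Therefore
$$h^2s^4\|\Delta\|^2\le C\Lambda_1\sum|\delta_j|+Cs^2\Big(\sum|\delta_j|\Big)^2\le Ch^2s^4\varrho/\ell^{16}.$$

*The bias along $\nu$.* Write
$$hs^2\langle\nu,\Delta\rangle=\|\nu\|^2\sum\delta_j+\sum_{\mathcal I}\delta_j\langle U_j-\nu,\nu\rangle+\langle\beta,\nu\rangle,\qquad\beta=\sum_{j\text{ bad}}w_j(U_j-\nu).$$
The first term is $o(hs^2)$. By (6) and (T1), $\sum_{\mathcal I}\langle U_j-\nu,\nu\rangle^2\le C\ell^2hs^4/q$, so the second is at most $Chs^2/\ell^9$ in absolute value.

For the third, the median rule gives $|\langle\beta,V\rangle|\le3m\sqrt{\Lambda_2}$, and the second filter gives $\beta^\top A\beta\le Cm\Lambda_2$. It remains to compare $V$ with a multiple of $\nu$.

Condition on the training block alone, and put $\xi(z)=(\langle U_j-\nu,z-\nu\rangle)_{j\text{ bad}}$. Under $G^*$ this vector is centred, with $\mathbb E\|\xi\|^2\le8mD$. Let $\mathcal J'\subset\mathcal J$ consist of the points with $\|\xi\|^2\le8hmD$. W.h.p. $|\mathcal J\setminus\mathcal J'|\le C\ell^2\le Cm$. The truncation shifts the expected sum by at most $\sqrt{8hmD}$, so (T2) gives
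$$\Big\|\sum_{\mathcal J'}\xi(Z_j)\Big\|\le C\ell^2\sqrt{hmD}.$$
Cauchy–Schwarz, which is valid although $w$ depends on the auxiliary block, now yields
$$\Big|\Big\langle\beta,\sum_{\mathcal J'}(Z_j-\nu)\Big\rangle\Big|\le C\ell^2m\sqrt{hD},\qquad\Big|\Big\langle\beta,V-\sum_{\mathcal J'}Z_j\Big\rangle\Big|\le C\sqrt{m\,\beta^\top A'\beta}\le Cm\sqrt{\Lambda_2}.$$
As $|\mathcal J'|\ge h/2$, we obtain $h|\langle\beta,\nu\rangle|\le Cm\sqrt{\Lambda_2}$. Thus
$$\frac{|\langle\beta,\nu\rangle|}{hs^2}\le C\ell^{14}\sqrt{\alpha\varrho}\sqrt{\alpha/q}=o(1).\qquad∎$$

### C.4 Power

Let $\Xi=h\pi_0\mathbb EQ^+(X,U)$ be the part of the signal carried by collisions. It is zero in the small regime. We use clipped scores if $\Xi\le1/2$, and collision scores otherwise.

**Lemma C.4.** If $\Xi\le1/2$, then w.h.p. $\mathbb E_Xf(X)\ge0.4$ and $\mathbb E_Xf(X)^2\le C\varrho$.

*Proof.* Put
$$S(x)=\sum_{\mathcal I}Q^-(x,U_j),\qquad T(x)=S(x)+\langle x,\Delta\rangle,\qquad R(x)=\sum\delta_jQ^+(x,U_j).$$
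Then $f=\psi_b(T-R)$. Lemma C.3 and (9) give $\mathbb E_X|R|=o(1)$.

*Mean.* We have
$$\mathbb E_XS=\sum_{\mathcal I}\Big\{\frac{\langle\nu,U_j\rangle}{hs^2}-\mathbb E_XQ^+(X,U_j)\Big\}.$$
By (6) and (9), the summands are at most $C\ell^5/\sqrt{hq}$ in size, with total variance at most $C\ell^9/(hq)$. So (T1) and Lemma C.3 give
$$\mathbb E_XT=\pi_0\|\nu\|^2/s^2-\Xi+o(1)\ge1/2-o(1).$$

*Second moment.* The mean of $S(x)$ over the training block is
$$\bar S(x)=\pi_0\langle x,\nu\rangle/s^2-h\pi_0\mathbb EQ^+(x,U).$$
Thus $\mathbb E_X\bar S^2\le C/q$ in the small regime. By (9), $\mathbb E_X\bar S^2\le C\ell^9/q$ in the large regime. Both bounds are at most $C\varrho$.

Apply (T2) to $S-\bar S$ in $L^2(G^*)$. By (7), the total variance is at most $C\varrho$, and each summand has norm at most $C\sqrt{\ell\varrho/(hq)}$. As an integral operator on $L^2(G^*)$, $Q$ has norm at most $C(1+s^2)/(hs^2)\le C/(hq)$. By Schur's test and (9), $Q^+$ has norm at most $C\ell^5/(hq)$. The weak variance is therefore at most
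$$h\|Q^-\|_{\mathrm{op}}^2\le C\ell^{10}\varrho/(hq).$$
It follows that $\mathbb E_X(S-\bar S)^2\le C\varrho$. With Lemma C.3, this gives $\mathbb E_XT^2\le C\varrho$ and
$$\mathbb E_Xf^2\le2\mathbb E_XT^2+4b\,\mathbb E_X|R|\le C\varrho.$$

*Clipping.* It remains to show that $\mathbb E_X(|T|-b)_+\le0.05$. In the small regime this quantity is at most $\mathbb E_XT^2/B\le C/C_1$, which suffices for large $C_1$. In the large regime,
$$(|T|-b)_+\le(|S-\bar S|-b/2)_++(\bar S+\langle x,\Delta\rangle)^2/(2b).$$
The last term has mean at most $C(\ell^9/q+\varrho/\ell^{16})/b=o(1)$, by (4).

For fixed $x\in\Omega^*$, $S(x)$ has summands bounded by $\tau$ and variance at most $hv(x)\le b\tau$. By (T1), $|S(x)-\bar S(x)|>b/2$ has probability at most $2e^{-c\ell^3}$. Also $|S-\bar S|\le2h\tau\le2C_1n^2$. Fubini's theorem and Markov's inequality show that w.h.p. the first term has $X$-mean $o(1)$. ∎

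**Lemma C.5.** Suppose that $\Xi>1/2$. Let $\Gamma_i$ be the conditional mean of the collision score $g_i$, given the training block, the earlier test points, and that $X_i$ is good. Then w.h.p. $\Gamma_i\ge0.4$ for all $i\le r$.

*Proof.* Fix earlier test points satisfying (8), and regard $\Gamma_i$ as a function of the training points. A training point $u$ can affect $g_i$ only if $|Q(X_i,u)|>\tau$, which has probability at most $v(u)/\tau^2$. By (5), (T1) therefore applies with $c(u)=CBe^tv(u)/\tau^2$. From (4) and (7),
$$\sup c\le\frac{\ell^{10}e^t}{hq},\qquad\sum_j\mathbb Ec(U_j)\le\ell^9e^t,\qquad hq\ge rq\ge\ell^{39}e^{2t}.$$
Hence $\Gamma_i=\mathbb E\Gamma_i+o(1)$ with probability at least $1-2e^{-\ell^2}$.

Given $X_i=x\in\Omega^*$, each attachment probability is at most $\alpha+v(x)/\tau^2\le1/t$. Their sum $\lambda(x)$ satisfies $\mathbb E\lambda(X)\le C\varrho/\tau^2\le C\ell^8/\varrho$, by (7). By independence,
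$$\mathbb E\Gamma_i=\mathbb E_X\sum_j\mathbb E\big[\psi_B(Q(X,U_j))\mathbf 1\{j\text{ attaches to }X\}\mid X\big]\;\mathbb E\big[a(N_i^{(j)})\mid X\big].$$
We turn this into $\Xi$ in four steps, using Lemma A.1 and (9).

1. Dropping bad $U_j$ costs at most $C\alpha h\sup\chi\le C\ell^5\alpha/q=o(1)$.
2. Replacing the last factor by one costs at most $Cth\sup\chi\cdot\mathbb E\lambda(X)\le Ct\ell^{13}/(\varrho q)=o(1)$.
3. By (8), a good $U_j$ attaches to an earlier test point with probability at most $C\varrho/\tau^2$. Restoring those terms costs at most $Ch\sup\chi\cdot\varrho/\tau^2\le C\ell^{13}/(\varrho q)=o(1)$.
4. Replacing $\psi_B(Q)$ by $Q$ costs at most $h\,\mathbb Ev(X)/B\le C/C_1$.

So $\mathbb E\Gamma_i\ge\Xi-0.05$ for large $C_1$. A union bound over $i$ completes the proof. ∎

**Lemma C.6.** If $s\le\|\mu\|<2s$, then w.h.p. Step 4 flags $[\eta-r,\eta+r]$.

*Proof.* Choose the scores according to $\Xi$. Set $t'=0$ for clipped scores and $t'=t$ for collision scores. Condition on the other blocks and reveal the test points in order.

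The variables $g_i\mathbf 1\{X_i\text{ good}\}$ are bounded by $CBe^{t'}$. By Lemma C.4, or by (5) and (8), their conditional second moments are at most $Ce^{2t'}\varrho$. By Lemma C.4 or C.5, w.h.p. all their conditional means are at least $0.4\pi_0$. Applying (T1) with $y=5\ell$ and taking $C_3$ large gives
$$\sum_{\text{good}}g_i\ge0.4\pi_0r-Ce^{t'}\big(\sqrt{r\varrho\ell}+B\ell\big)\ge0.3r,$$
$$\sum_{\text{good}}g_i^2\le Ce^{2t'}(r\varrho+B^2\ell)\le r^2/(500\ell).$$
Lemma C.1, with the bad points as outliers, now gives both conditions of Step 4. ∎

### C.5 Completion of the proofs

**Proof of Theorem 2.** Consider first the norm test in Algorithm 1. If its interval contains no change, each test point has norm above $10\sqrt d$ with probability at most $0.01+\alpha$. At a change with $\|\mu\|>20\sqrt d$, this probability is at least $0.99-\alpha$. By Hoeffding's inequality, the test is w.h.p. correct in both cases.

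At any other change $\eta_k$, we have $\|\mu\|=\kappa_k/(\sqrt2\sigma)\le20\sqrt d$. Choose the power of two with $s\le\|\mu\|<2s$. Condition (2) gives $q\ge\ell^{40}\alpha$. Also $\varrho\le C\{1+\rho(\kappa_k)\}\le h$, so $\alpha\varrho\le2\varepsilon\varrho+1$. Therefore, for an absolute constant $C'$,
$$r\le C'\{1+\rho(\kappa_k)\}\,\ell\,e^{C'\varepsilon\rho(\kappa_k)}.\tag{10}$$
The spacing condition makes this at most $h$. So $s$ is admissible and Lemma C.6 applies.

There are $O(n\ell)$ tests in total. By Lemma C.2 and a union bound, the following both hold with probability at least $1-1/n$:

- every flagged interval contains a change point;
- every $\eta_k$ lies in a flagged interval whose half-length satisfies (10).

Flagged intervals have length at most $2h\le L/4$, so two of them meet exactly when they contain the same change point. The selection rule thus returns one estimate per change, with error bounded by (10). ∎

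**Proof of Corollary 1.** Here $\ell\asymp\log n$, with constants depending on $\gamma$. For a sufficiently small $c'_\gamma$ and any integer $1\le r\le\min\{L,c'_\gamma\rho e^{c\varepsilon\rho}\log n\}$, Theorem 1 has $p\ge n^{-1/(2\gamma)}/4$. Since $n/L\ge n^{1/\gamma}$, its lower bound tends to one.

Put $z=\varepsilon L/\log n$, interpreting ratios by their limits when $\varepsilon=0$. We use $z/(1+z)\le\log(1+z)\le z/\sqrt{1+z}$.

In part 1, taking $C_\gamma\ge1/c$ gives
$$\rho e^{c\varepsilon\rho}\ge C_\gamma(1+z)\log(1+z)/\varepsilon\ge C_\gamma L/\log n.$$
So $r=L$ is allowed once $C_\gamma\ge1/c'_\gamma$.

In part 2, (2) gives $\varepsilon_*\le\varepsilon+\log(n)/L\to0$, so $(1+\rho)\varepsilon_*\le2c_\gamma$. For small $c_\gamma$,
$$(1+\rho)e^{C\varepsilon\rho}\le2c_\gamma\sqrt{1+z}\,\log(1+z)/\varepsilon\le2c_\gamma L/\log n,$$
which is the spacing condition of Theorem 2.

Part 3 follows from Theorem 2 and the choice $r=\lfloor c'_\gamma\rho e^{c\varepsilon\rho}\log n\rfloor$ in Theorem 1. ∎
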